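# Factor Dimension of Deep Nonparametric Regression: Which Gaussian Designs Escape the Curse of Dimensionality?

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering numbers and eigenvalue decay give sufficient conditions for deep networks to learn Hölder functions of high-dimensional Gaussian inputs. We ask what is necessary and sufficient when the accuracy is fixed and the ambient dimension $d$ grows. Let $\beta\ge1$ be the smoothness, let $\{\beta\}$ be its fractional part, and put $\kappa=1-2\{\beta\}/\beta$. We define the *factor dimension* of $N(0,\Sigma)$ as the least value of $\operatorname{rank}(R)+\|w\|_{1/\kappa}$ subject to $\Sigma\preceq R+\operatorname{diag}(w)$. For every covariance with bounded diagonal, it equals both the logarithm of the minimax sample size and the logarithm of the optimal ReLU network size, up to powers of $\log d$.

Isotropic inputs therefore require $\exp(d^{\kappa+o(1)})$ samples, which is subexponential for every non-integer $\beta$. Eigenvalues alone do not decide the matter. With eigenvalues $j^{-2\omega}$, $\omega>1$, a bounded number of samples suffices when the eigenvectors are the coordinate axes, while $\exp(\Theta(d^{\kappa/(2\omega+1)}))$ samples are needed when they are cosines. We also show that a design with smaller covering numbers at every scale can be much harder.

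## 1 Introduction

Deep networks are routinely trained on images and signals with many thousands of coordinates. Classical theory gives little reason to expect this to work, since estimating a $\beta$-Hölder function on $\mathbb R^d$ to accuracy $\epsilon$ takes about $\epsilon^{-(2\beta+d)/\beta}$ samples (Stone, 1982).

One line of work explains the gap through the geometry of the inputs. Chen et al. (2022) treat inputs on a manifold, and Nakada and Imaizumi (2020) treat supports of small Minkowski dimension. Zhang et al. (2023) ask only that most of the probability be covered by few cubes, and call the resulting exponent the effective Minkowski dimension. Their main example is $N(0,\Sigma)$ with $\Sigma=Q\operatorname{diag}(\lambda_j^2)Q^\top$ and decaying $\lambda_j$. They give the proof for $Q=I$ and regard general $Q$ as a routine extension.

Their guarantees are upper bounds with constants that depend on $d$. This leaves open the question behind the example: *at a fixed accuracy, which Gaussian designs actually escape the curse of dimensionality?*

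We answer it for the same Hölder class and the same type of network. Write $\beta=s+\alpha$ with $s=\lfloor\beta\rfloor\ge1$, and set
$$\kappa=1-\frac{2\alpha}{\beta}\in(0,1],\qquad 
D_\beta(\Sigma)=\inf\Big\{\operatorname{rank}(R)+\|w\|_{1/\kappa}:\ R\succeq0,\ w\ge0,\ \Sigma\preceq R+\operatorname{diag}(w)\Big\}.\tag{1}$$
In the language of factor analysis, $D_\beta$ counts the common factors and adds a norm of the idiosyncratic variances. We prove that the necessary and sufficient sample size and network size are both exponential in $D_\beta(\Sigma)$, up to powers of $\log d$ in the exponent. For standard designs we obtain the following sharper results.

| Design | Logarithm of the sample size and of the network size |
|---|---|
| $\Sigma=I$ | $d^{\kappa}$, up to one factor $\log d$ |
| $\lambda_j=j^{-\omega}$ with $\omega>\kappa/2$, or $\lambda_j=e^{-\theta j}$; $Q=I$ | $O(1)$ |
| $\lambda_j=j^{-\omega}$; $Q$ the cosine basis | $\Theta(d^{\kappa/(2\omega+1)})$ |
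| $\lambda_j=e^{-\theta j}$; $Q$ the cosine basis | $\Theta(\log^2d)$ |

The closest earlier results concern Euclidean Lipschitz functions. Bizeul and Klartag (2025) determine high-dimensional minimax rates for isotropic Gaussian and related designs. Adcock, Griebel and Maier (2024), Adcock, Maier and Parhi (2025) and Liu (2026) study decaying spectra in Hilbert space. Those classes are rotation invariant, so the eigenvectors play no role.

For entrywise derivative bounds, Novak and Woźniakowski (2009) and Hinrichs et al. (2014) prove the curse for uniform approximation and deterministic integration on the cube. Zhu (2021) gives partial results on how dimension and smoothness interact in regression. We know of no earlier characterization for general covariances, and no earlier appearance of the exponent $\kappa$.

Section 2 fixes the setting, Section 3 states the general theory, and Section 4 treats particular designs. Section 5 outlines the arguments and Section 6 concludes. Complete proofs are in the appendices.

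**Notations.** We write $\|\cdot\|$ for the norm of $L^2(P)$, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. For a multi-index, $|\nu|=\sum_j\nu_j$. Positive constants $c,C$ depend only on $\beta$ unless stated otherwise. We assume $d\ge3$, and put $\ell=\log d$ if $\alpha>0$ and $\ell=1$ if $\alpha=0$.

## 2 Background

We observe $y_i=f^*(x_i)+\xi_i$ for $i=1,\dots,n$, where the $x_i\sim P$ and $\xi_i\sim N(0,1)$ are all independent.

**Assumption 1.** $P=N(0,\Sigma)$ with $\max_i\Sigma_{ii}\le1$. The matrix $\Sigma$ may be singular.

**Definition 1 (Hölder class).** The class $\mathcal H^\beta$ consists of all $f\in C^s(\mathbb R^d)$ with
$$\max_{|\nu|<s}\|\partial^\nu f\|_\infty+\max_{|\nu|=s}\sup_{x\ne x'}\frac{|\partial^\nu f(x)-\partial^\nu f(x')|}{\|x-x'\|_\infty^{\alpha}}\le1 .$$

**Definition 2 (Network class).** The class $\mathcal F_K$ consists of the functions bounded by one that are computed by a ReLU network with at most $K$ layers and at most $K$ nonzero parameters, each of magnitude at most $K$.

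These are the classes $\mathcal H(\beta,\mathbb R^d)$ and $\mathcal F(K,K,K)$ of Zhang et al. (2023). We measure complexity in two ways.

- $K^*(\epsilon)$ is the least $K$ such that every $f\in\mathcal H^\beta$ is within $\epsilon$ of $\mathcal F_K$ in $L^2(P)$.
- $n^*(\epsilon)$ is the least $n\ge1$ for which some estimator, allowed to know $\Sigma$, satisfies $\mathbb E\|\hat f-f^*\|^2\le\epsilon^2$ for all $f^*\in\mathcal H^\beta$.

For comparison, let $N_P(r;\tau)$ be the least number of cubes of side $r$ that cover a set of probability at least $1-\tau$. The effective Minkowski dimension is $\log N_P(r;\tau)/\log(1/r)$. For $\Sigma=I$, $r<1$ and $\tau\le1/2$ it is at least $d$, because each cube has probability at most $(r/\sqrt{2\pi})^d$.

## 3 Approximation and Generalization Theory

Throughout this section, Assumption 1 holds, $\beta\ge1$, and $D=D_\beta(\Sigma)$.

**Theorem 1 (Approximation).** For every $\epsilon\in(0,1)$,
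$$\log K^*(\epsilon)\le C\epsilon^{-2}(1+D)\,\ell\log d .$$

**Theorem 2 (Generalization).** Let $\hat f$ minimize the empirical squared loss over $\mathcal F_K$, where $K\ge K^*(\epsilon)$. For every $f^*\in\mathcal H^\beta$,
$$\mathbb E\|\hat f-f^*\|^2\le4\epsilon^2+\frac{CK^2\log(Kdn)}{n}.$$
Consequently $\log n^*(\epsilon)\le C\epsilon^{-2}(1+D)\,\ell\log d$.

This estimator uses $\Sigma$ only through the choice of $K$. Our main result is that no other method does substantially better, whatever the covariance.

**Theorem 3 (Lower bound for every covariance).** There is $\epsilon_0=\epsilon_0(\beta)>0$ such that, if $D\ge C\ell^2\log d$, then for all $\epsilon\le\epsilon_0$,
$$\min\{\log K^*(\epsilon),\ \log n^*(\epsilon)\}\ge cD/\ell^2 .$$

**A criterion for the curse.** Fix $\epsilon\le\epsilon_0$ and take any sequence of designs with $d\to\infty$. The sample size is quasi-polynomial in $d$ if and only if $D$ is polylogarithmic. For $t>0$, it is $\exp(d^{t+o(1)})$ if and only if $D=d^{t+o(1)}$. The same statements hold for the network size.

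**Computability.** Although (1) contains a rank, Lemma 4 below determines $D$ within a factor of two by a convex program.

## 4 Application to Gaussian Designs with Decaying Spectra

Let $\Sigma=Q\operatorname{diag}(\lambda_1^2,\dots,\lambda_d^2)Q^\top$ with $Q$ orthogonal. Call $Q$ *flat* if $Q_{ij}^2\le2/d$ for all $i,j$. The discrete cosine basis is flat. So is the real Fourier basis, which diagonalizes every stationary periodic signal.

**Theorem 4.** Fix $\epsilon\le\epsilon_0$, and let $T$ denote either $\log K^*(\epsilon)$ or $\log n^*(\epsilon)$. The following hold as $d\to\infty$, with constants depending on $\beta$, $\epsilon$ and the decay rate.

1. If $Q=I$ and $\lambda_j=j^{-\omega}$ with $0\le\omega<\kappa/2$, then $d^{\kappa-2\omega}\lesssim T\lesssim d^{\kappa-2\omega}\log d$.
2. If $Q=I$, and either $\lambda_j=j^{-\omega}$ with $\omega>\kappa/2$ or $\lambda_j=e^{-\theta j}$ with $\theta>0$, then $T=O(1)$.
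3. If $\lambda_j=j^{-\omega}$ with $\omega>0$, then $T\lesssim d^{\kappa/(2\omega+1)}$ for every $Q$. This order is attained by every flat $Q$.
4. If $\lambda_j=e^{-\theta j}$ with $\theta>0$, then $T\lesssim\log^2d$ for every $Q$. This order is attained by every flat $Q$.

For isotropic inputs, the exponent $\kappa$ equals $1,\ 1/3,\ 1/19,\ 1$ at $\beta=1,\ 1.5,\ 1.9,\ 2$. It can fail to be monotone because the balls $\mathcal H^\beta$ are not nested uniformly in $d$. Part 4 shows that even exponential eigenvalue decay does not guarantee a polynomial sample size.

For integer $\beta$, Theorems 1–3 place $T$ between $D$ and $D\log d$, and both ends occur. With flat $Q$, part 3 has $T\asymp D$ and part 4 has $T\asymp D\log d$.

The next result shows that no choice of resolution makes the effective Minkowski dimension a characterization.

**Proposition 5.** Let $d=m^2$ and $P_1=N(0,d^{-\kappa}I_d)$. Let $P_2$ be the law of $m$ independent $N(0,d^{-\kappa})$ variables, each repeated $m$ times. Then $N_{P_2}(r;\tau)\le N_{P_1}(r;\tau)$ for all $r,\tau$. Yet for fixed $\epsilon\le\epsilon_0$ and large $d$, both $K^*$ and $n^*$ are polynomial in $d$ under $P_1$ and at least $e^{c\sqrt d}$ under $P_2$.

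## 5 Proof Sketch

### 5.1 Proof Sketch of Theorems 1 and 2

**Step 1. Gradient decay.** A Landau–Kolmogorov argument along diagonals of cubes shows that only a few partial derivatives can be large at any one point.

**Lemma 1.** For $f\in\mathcal H^\beta$ and $x\in\mathbb R^d$, the $j$-th largest of the numbers $|\partial_if(x)|$ is at most $Cj^{-\alpha/\beta}$. Hence, for $w\ge0$ with decreasing rearrangement $(w_{(j)})$,
$$\sum_iw_i(\partial_if(x))^2\le C\sum_jw_{(j)}j^{\kappa-1}\le C\ell\,\|w\|_{1/\kappa}.\tag{2}$$

**Step 2. Hermite truncation.** A weighted gradient bound confines $f$ to few Hermite polynomials. This device is used by Adcock, Griebel and Maier (2024) and by Bizeul and Klartag (2025).

**Lemma 2.** Let $W=\operatorname{diag}(w)$ with all $w_i\ge1/d$. Suppose $\mathcal E\ge1$ and $\sum_iw_i(\partial_if)^2\le\mathcal E$ everywhere, for all $f\in\mathcal H^\beta$. Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $W^{-1/2}\Sigma W^{-1/2}$. For $\epsilon\in(0,1)$, put
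$$\Lambda=4\mathcal E/\epsilon^2,\qquad\mathcal I=\Big\{\nu:\ \sum_j\nu_j/\mu_j\le\Lambda\Big\}.$$
Then $K^*(\epsilon)\le|\mathcal I|\,(\Lambda d)^C$.

Theorem 1 follows by taking $w$ from (1). Theorem 2 then follows from a standard covering argument.

### 5.2 Proof Sketch of Theorem 3

**Step 1. A determinant bound.** Call $V\in\mathbb R^{d\times m}$ *admissible* if, for some nonempty $S\subseteq[d]$, its rows vanish outside $S$ and have Euclidean norm at most $|S|^{-\alpha/\beta}$.

**Lemma 3.** There is $\epsilon_1=\epsilon_1(\beta)\in(0,1)$ such that, for every admissible $V\in\mathbb R^{d\times m}$,
$$n^*(\epsilon_1)\ge\frac{2^m}{1512}\,\det(V^\top\Sigma V)^{1/4}.$$

The usual product bumps cannot prove this, since their $L^2$ mass decays exponentially in $m$. We use a softmax partition of unity instead, whose derivatives obey entrywise bounds regardless of the number of cells. A change of variables shows that the cells are small. A random perturbation then makes one cell dominate at a constant fraction of the inputs.

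**Step 2. Duality.** For $M\succeq0$, let $\phi(M)=\sum_j\min\{1,e_j\}$, where the $e_j$ are the eigenvalues of $\Sigma^{1/2}M\Sigma^{1/2}$. Let $q=1/(1-\kappa)\in(1,\infty]$.

**Lemma 4.** Let $\Phi=\max\{\phi(M):M\succeq0,\ \|(M_{ii})_i\|_q\le1\}$. Then $\Phi\le D_\beta(\Sigma)\le2\Phi$. Moreover, $\phi$ is concave, monotone and subadditive.

**Step 3. Rounding.** We restrict an optimal $M$ to one dyadic block of coordinates and apply a Gaussian projection. This produces an admissible $V$ with $V^\top\Sigma V\succeq I_m$ and $m\ge cD/\ell^2$.

## 6 Discussion and Conclusion

The phenomenon is not tied to the sup norm in Definition 1. That norm enters only in Lemma 1 and in Step 5 of the proof of Lemma 3. With the Euclidean norm in the Hölder quotient, the same computations replace $\alpha/\beta$ by $\alpha/(2\beta)$, and all results hold with $\kappa=1-\alpha/\beta$.

We excluded $\beta<1$ because bounded targets then suffer no curse under Assumption 1. Such a target is uniformly close to a sup-norm Lipschitz function $g$, and $\nabla g^\top\Sigma\nabla g\le\|\nabla g\|_1^2$. Polynomials of bounded degree therefore suffice. For product measures, Austin (2016) proves the stronger fact that boundedly many coordinates suffice.

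Our results concern the dependence on $d$ at a fixed small accuracy. We have not optimized $\epsilon_0$, and we do not determine the joint dependence on $d$ and $\epsilon$. The exact logarithmic factor for isotropic inputs with non-integer $\beta$ also remains open.

In summary, the difficulty of Hölder regression under a Gaussian design is governed by how economically the covariance can be dominated by a low-rank matrix plus a diagonal one. Least squares over deep ReLU networks attains this complexity for every covariance, up to logarithmic factors in the exponent.

## References

- Adcock, B., Griebel, M. and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
- Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
- Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*; arXiv:1309.3315.
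- Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
- Chen, M., Jiang, H., Liao, W. and Zhao, T. (2022). Nonparametric regression on low-dimensional manifolds using deep ReLU networks. *Inf. Inference*.
- Hinrichs, A., Novak, E., Ullrich, M. and Woźniakowski, H. (2014). The curse of dimensionality for numerical integration of smooth functions. *Math. Comp.*
- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory*.
- Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
- Miller, G., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA*.
- Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *J. Mach. Learn. Res.*
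- Novak, E. and Woźniakowski, H. (2009). Approximation of infinitely differentiable multivariate functions is intractable. *J. Complexity*.
- Peyré, G. and Cuturi, M. (2019). Computational optimal transport. *Found. Trends Mach. Learn.*
- Saunderson, J., Chandrasekaran, V., Parrilo, P. and Willsky, A. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*
- Shephard, G. C. (1974). Combinatorial properties of associated zonotopes. *Canad. J. Math.*
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*.
- Zhang, Z., Chen, M., Wang, M., Liao, W. and Zhao, T. (2023). Effective Minkowski dimension of deep nonparametric regression: function approximation and statistical theories. arXiv:2306.14859.
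- Zhu, Y. (2021). Phase transitions in nonparametric regressions. arXiv:2112.03626.

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $v$ equal the sign of $\partial_if(x)$ on the $j$ largest coordinates of the gradient, and zero elsewhere. The function $u(t)=f(x+tv)$ satisfies $|u|\le1$. Its $s$-th derivative is a signed sum of at most $j^s$ partial derivatives of order $s$, so
$$|u^{(s)}(t)-u^{(s)}(0)|\le j^s|t|^\alpha .$$
Its Taylor polynomial $p$ of degree $s$ at zero therefore satisfies $|u(t)-p(t)|\le j^s|t|^\beta$. Thus $|p|\le2$ on $|t|\le j^{-s/\beta}$.

Markov's inequality for polynomials gives $u'(0)=p'(0)\le2s^2j^{s/\beta}$. Since $u'(0)$ is the sum of the $j$ largest values $|\partial_if(x)|$, dividing by $j$ proves the first claim.

Inequality (2) follows from the rearrangement inequality and Hölder's inequality, because $\|(j^{\kappa-1})_{j\le d}\|_{q}\le(1+\log d)^{1-\kappa}\le2\ell$. ∎

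### A.2 Proof of Lemma 2

Let $u_j$ be orthonormal eigenvectors for the $\mu_j$, and put $z_j=\mu_j^{-1/2}u_j^\top W^{-1/2}x$. Under $P$, the $z_j$ are independent standard normal variables, and $x=\sum_j\sqrt{\mu_j}\,z_jW^{1/2}u_j$ almost surely.

Write $f(x)=g(z)=\sum_\nu c_\nu h_\nu(z)$ in the orthonormal Hermite basis. Then
$$\sum_\nu c_\nu^2\sum_j\frac{\nu_j}{\mu_j}=\mathbb E\sum_j\frac{(\partial_jg)^2}{\mu_j}=\mathbb E\sum_j\big(u_j^\top W^{1/2}\nabla f\big)^2\le\mathcal E .$$
Hence $g_{\mathcal I}=\sum_{\nu\in\mathcal I}c_\nu h_\nu$ is within $\epsilon/2$ of $f$.

It remains to implement $g_{\mathcal I}$ by a network. Put $U=\lceil8\Lambda d^2\rceil$, and note three facts.

- Since $\mu_1\le d\operatorname{tr}\Sigma\le d^2$, every $\nu\in\mathcal I$ has $|\nu|\le U$. In particular $|\mathcal I|\le(d+1)^U$.
- Only variables with $\mu_j\ge1/\Lambda$ occur. They are linear forms in $x$ with coefficients at most $\sqrt{\Lambda d}$.
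- By Chebyshev's inequality, the event $\Omega=\{\max_j|z_j|\le U\}$ has probability at least $1-\epsilon^2/64$.

The Hermite polynomial of degree $k$ has real roots in $[-2\sqrt k,2\sqrt k]$, and $|c_\nu|\le1$. So $c_\nu h_\nu$ equals $(2U)^U$ times a product of at most $U+1$ affine functions, each bounded by one on $\Omega$.

By Yarotsky (2017, Proposition 3 and its construction), the product of two numbers in $[-1,1]$ can be computed to accuracy $\delta$ with $O(\log(2/\delta))$ layers and parameters of bounded magnitude. Iterating this, with clipping to $[-1,1]$, we compute each product to accuracy $\epsilon/(4|\mathcal I|(2U)^U)$ using $U^C$ parameters.

Now add the products, multiply by $(2U)^U$ using $U$ further layers, and clip the output to $[-1,1]$. The resulting network lies in $\mathcal F_K$ with $K\le|\mathcal I|U^C$. Its error is at most $\epsilon/2+\epsilon/4+2P(\Omega^c)^{1/2}\le\epsilon$. ∎

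### A.3 Proof of Theorem 1

Choose $(R,w)$ in (1) with value at most $D+1$. Add $1/d$ to every $w_i$, which raises $\|w\|_{1/\kappa}$ by at most one. By (2), Lemma 2 applies with $\mathcal E=C(1+D)\ell$.

Let $r=\operatorname{rank}R$. Since $\Sigma\preceq R+W$, we have $\mu_j\le1$ for $j>r$. Therefore
$$|\mathcal I|\le(1+\Lambda d^2)^r(d+1)^\Lambda .$$
Since $D\le d$, we have $\log(\Lambda d)\le C\log(d/\epsilon)$. Taking logarithms in Lemma 2 proves the theorem. ∎

## B Proof of Theorem 2

After deleting units whose incoming parameters are all zero, a network in $\mathcal F_K$ has width at most $K$. There are at most $(Kd)^{CK}$ patterns of nonzero parameters. Within a pattern, changing each parameter by at most $h$ changes the output by at most $h(2K)^{CK}(1+\|x\|_\infty)$.

Consequently there is a set $\mathcal N\subset\mathcal F_K$ with $\log|\mathcal N|\le CK^2\log(Kdn)$ such that every $f\in\mathcal F_K$ has some $\tilde f\in\mathcal N$ satisfying
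$$|f(x)-\tilde f(x)|\le\frac{1+\|x\|_\infty}{nd}\quad\text{for all }x .$$
The right side has expectation at most $1/n$.

For $u=f-f^*$, let $L_n(f)=\frac1n\sum_i\big(u(x_i)^2-2\xi_iu(x_i)\big)$ be the excess empirical loss. Since $|u|\le2$,
$$\mathbb E\,e^{-(u^2-2\xi u)/4}=\mathbb E\,e^{-u^2/8}\le e^{-\|u\|^2/16}.$$
Independence and Jensen's inequality then give
$$\mathbb E\max_{f\in\mathcal N}\Big(\tfrac14\|f-f^*\|^2-L_n(f)\Big)\le\frac{4\log|\mathcal N|}{n}.$$

Replacing $\hat f$ by its neighbor in $\mathcal N$ changes each of the two terms by $O(1/n)$ in expectation. Also $\mathbb EL_n(\hat f)\le\inf_{f\in\mathcal F_K}\|f-f^*\|^2\le\epsilon^2$. This proves the risk bound. In particular,
$$n^*(3\epsilon)\le\big(C\epsilon^{-2}K^*(\epsilon)^3\log d\big)^2,\tag{3}$$
and Theorem 1 gives the remaining claim. ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 3

We may assume $\Delta=\det(V^\top\Sigma V)>0$. For $X\sim P$, put
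$$Y=(V^\top\Sigma V)^{-1/2}V^\top X,\qquad A=\Sigma V(V^\top\Sigma V)^{-1/2}.$$
Then $Y\sim N(0,I_m)$, the vector $X^\perp=X-AY$ is independent of $Y$, and $\det(A^\top V)=\sqrt\Delta$. Let $\mathbb B$ be the unit ball of $\mathbb R^m$. We use the bound $\operatorname{vol}(\sqrt m\,\mathbb B)\le(2\pi e)^{m/2}\le5^m$.

**Step 1. Choosing the slopes.** Let $a_0=10240$ and $a=a_0|S|^{-\alpha/\beta}$. Consider the zonotope
$$\mathcal Z=\{A^\top k:\ \|k\|_\infty\le a,\ \operatorname{supp}k\subseteq S\}\subset\mathbb R^m .$$
Its volume is $(2a)^m\sum_I|\det A_I|$, where $I$ ranges over the $m$-element subsets of $S$ and $A_I$ consists of the corresponding rows (Shephard, 1974). The Cauchy–Binet formula and Hadamard's inequality give
$$\sqrt\Delta=\sum_I\det A_I\det V_I\le|S|^{-m\alpha/\beta}\sum_I|\det A_I| .$$
Thus $\operatorname{vol}\mathcal Z\ge(2a_0)^m\sqrt\Delta$.

Take a maximal $\sqrt m$-separated set $z_1,\dots,z_N$ in $\mathcal Z$, and write $z_u=A^\top k_u$ with $k_u$ as in the definition of $\mathcal Z$. The balls $z_u+\sqrt m\,\mathbb B$ cover $\mathcal Z$, so
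$$N\ge(2a_0/5)^m\sqrt\Delta=64^{2m}\sqrt\Delta .\tag{4}$$

**Step 2. Balancing.** For $b\in\mathbb R^N$, define
$$\Psi(x)=\log\sum_ue^{k_u^\top x+b_u},\qquad\pi_u(x)=e^{k_u^\top x+b_u-\Psi(x)} .$$
As in semi-discrete entropic transport (Peyré and Cuturi, 2019), choose $b$ to minimize $\mathbb E\Psi(X)-\frac1N\sum_ub_u$. This objective is unchanged when a constant is added to all $b_u$, and it is at least $\max_ub_u-\frac1N\sum_ub_u$. So a minimizer exists, and stationarity gives
$$\mathbb E\pi_u(X)=1/N\quad\text{for every }u.\tag{5}$$

**Step 3. Each input uses few indices.** Define
$$\bar z(x)=\sum_u\pi_u(x)z_u,\qquad H(x)=\sum_u\pi_u(x)\,(z_u-\bar z(x))(z_u-\bar z(x))^\top .$$
Fix $x^\perp$. The map $y\mapsto y+\bar z(Ay+x^\perp)$ is the gradient of the strongly convex function $|y|^2/2+\Psi(Ay+x^\perp)$. It is therefore injective, and its Jacobian is $I+H$.

This map sends $3\sqrt m\,\mathbb B$ into $\mathcal Z+3\sqrt m\,\mathbb B$, which is covered by $N$ balls of radius $4\sqrt m$. The density of $Y$ is at most one. Changing variables and then averaging over $X^\perp$ gives
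$$\mathbb E\big[\mathbf 1\{|Y|\le3\sqrt m\}\det(I+H(X))\big]\le20^mN.\tag{6}$$

Recall that $Y$ is a function of $X$. For inputs $x$ with $|Y|\le3\sqrt m$, define the list
$$\mathcal L(x)=\big\{u:\ (z_u-\bar z(x))^\top(I+H(x))^{-1}(z_u-\bar z(x))\le9m\big\},$$
and let $\mathcal L(x)=\emptyset$ otherwise. The $\pi(x)$-average of this quadratic form is $\operatorname{tr}H(I+H)^{-1}\le m$, and $\mathbb E|Y|^2=m$. Two applications of Markov's inequality give
$$\mathbb E\sum_{u\notin\mathcal L(X)}\pi_u(X)\le2/9.\tag{7}$$

The open balls of radius $\sqrt m/2$ around the listed points are disjoint and lie in $\bar z+\frac72\sqrt m\,(I+H)^{1/2}\mathbb B$. Comparing volumes gives $|\mathcal L(x)|\le7^m\det(I+H(x))^{1/2}$. By (6) and the Cauchy–Schwarz inequality, $\mathbb E|\mathcal L(X)|\le32^m\sqrt N$.

Call $u$ *light* if $P(u\in\mathcal L(X))\le\eta$, where, by (4),
$$\eta:=9\cdot32^m/\sqrt N\le9\cdot2^{-m}\Delta^{-1/4}.$$
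At most $N/9$ indices are not light. Combining this with (5) and (7),
$$\mathbb E\sum_{u\text{ light},\ u\in\mathcal L(X)}\pi_u(X)\ge2/3.\tag{8}$$

**Step 4. Making one index dominate.** We use an exponential race, a device familiar from graph decomposition and channel simulation (Miller et al., 2013; Li and El Gamal, 2018). Let $E_1,\dots,E_N$ be independent standard exponential variables, and put
$$t_u(x)=\frac{E_u}{\pi_u(x)},\qquad\rho_u(x)=\frac{t_u(x)^{-2}}{\sum_vt_v(x)^{-2}} .$$
For fixed $x$, the $t_v$ are independent, and $t_v$ has density at most $\pi_v(x)$. Hence
$$\Pr\Big(\sum_{v\ne u}t_v^{-2}>18\Big)\le\sum_v\mathbb E\min\Big\{1,\frac1{18t_v^2}\Big\}\le\int_0^\infty\min\Big\{1,\frac1{18t^2}\Big\}dt=\frac2{\sqrt{18}}<\frac12 .$$
Also $\Pr(t_u\le1/6)=1-e^{-\pi_u(x)/6}\ge\pi_u(x)/7$. By independence, $\Pr(\rho_u(x)\ge2/3)\ge\pi_u(x)/14$.

For light $u$, define the cell
$$C_u=\{x:\ u\in\mathcal L(x),\ \rho_u(x)\ge2/3\}.$$
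The cells are disjoint and satisfy $P(C_u)\le\eta$. By (8), their expected total probability is at least $1/21$. Fix values of the $E_u$ for which $\sum_uP(C_u)\ge1/21$.

**Step 5. Smoothness.** For $\sigma\in\{\pm1\}^N$, let $f_\sigma=\gamma\sum_u\sigma_u\rho_u$. With positive constants $c_u$, we can write $f_\sigma=\gamma F/G$, where
$$F(x)=\sum_u\sigma_uc_ue^{2k_u^\top x},\qquad G(x)=\sum_uc_ue^{2k_u^\top x}.$$
Both $|\partial^\nu F|$ and $|\partial^\nu G|$ are at most $(2a)^{|\nu|}G$. The quotient rule therefore gives $|\partial^\nu f_\sigma|\le C\gamma a^{|\nu|}$ for $|\nu|\le s+1$.

The function $f_\sigma$ depends only on the coordinates in $S$. So for $|\nu|=s$,
$$|\partial^\nu f_\sigma(x)-\partial^\nu f_\sigma(x')|\le C\gamma a^s\min\{1,\ a|S|\,\|x-x'\|_\infty\}\le C\gamma a^\beta|S|^\alpha\|x-x'\|_\infty^\alpha .$$
Since $a\le a_0$ and $a^\beta|S|^\alpha=a_0^\beta$, a small enough $\gamma=\gamma(\beta)\in(0,1]$ places every $f_\sigma$ in $\mathcal H^\beta$.

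**Step 6. Testing.** We follow Assouad's method, with $\sigma$ uniform. On $C_u$ we have $\sigma_uf_\sigma\ge\gamma/3$. Given an estimator $\hat f$, let $\hat\sigma_u$ be the sign of $\int_{C_u}\hat f\,dP$. If $\hat\sigma_u\ne\sigma_u$, Jensen's inequality gives
$$\int_{C_u}(\hat f-f_\sigma)^2\,dP\ge\gamma^2P(C_u)/9 .$$

Flipping $\sigma_u$ changes the law of the sample by Kullback–Leibler divergence $2n\gamma^2\,\mathbb E\rho_u(X)^2\le2n\,\mathbb E\rho_u(X)$. If $\mathbb E\rho_u(X)\le1/(4n)$, Pinsker's inequality gives $\Pr(\hat\sigma_u\ne\sigma_u)\ge1/4$.

Since $\sum_u\rho_u=1$, at most $4n$ indices violate this condition. Their cells have total probability at most $4n\eta$, which is at most $1/42$ when $n\le1/(168\eta)$. For such $n$, the average risk is at least
$$\frac{\gamma^2}9\cdot\frac14\cdot\frac1{42}>\Big(\frac\gamma{40}\Big)^2 .$$
With $\epsilon_1=\gamma/40$, we conclude that $n^*(\epsilon_1)\ge1/(168\eta)\ge2^m\Delta^{1/4}/1512$. ∎

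### C.2 Proof of Lemma 4

Diagonalizing $\Sigma^{1/2}M\Sigma^{1/2}$ shows that
$$\phi(M)=\min_{0\preceq\Pi\preceq I}\Big\{\operatorname{tr}\Pi+\operatorname{tr}\big((I-\Pi)\Sigma^{1/2}M\Sigma^{1/2}\big)\Big\},\tag{9}$$
with the minimum attained at an orthogonal projection. Concavity and monotonicity follow. For subadditivity, use the projection onto the sum of the ranges of two optimal projections.

The matrices $\Sigma^{1/2}M\Sigma^{1/2}$ and $M^{1/2}\Sigma M^{1/2}$ have the same eigenvalues, so $\phi$ is also monotone and subadditive as a function of $\Sigma$. Hence $\Sigma\preceq R+\operatorname{diag}(w)$ implies $\phi(M)\le\operatorname{rank}R+\sum_iw_iM_{ii}$. Hölder's inequality gives $\Phi\le D$.

For the converse, apply the minimax theorem to (9). It yields $0\preceq\Pi\preceq I$ such that, with $G=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}$,
$$\Phi=\operatorname{tr}\Pi+\max\{\operatorname{tr}(GM):\ M\succeq0,\ \|(M_{ii})_i\|_q\le1\}.$$
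The last maximum is the Lagrange dual of the strictly feasible problem $\min\{\|w\|_{1/\kappa}:\operatorname{diag}(w)\succeq G\}$, so the two values agree. This is the kind of duality used in minimum-trace factor analysis (Saunderson et al., 2012).

Let $w$ be a minimizer, and let $\Pi'$ project onto the eigenvectors of $\Pi$ with eigenvalue above $1/2$. Then $\operatorname{rank}\Pi'\le2\operatorname{tr}\Pi$ and $I-\Pi'\preceq2(I-\Pi)$. Therefore
$$\Sigma\preceq\Sigma^{1/2}\Pi'\Sigma^{1/2}+2\operatorname{diag}(w),$$
which gives $D\le2\Phi$. ∎

### C.3 Proof of Theorem 3

Take $M$ from Lemma 4 with $\phi(M)\ge D/2$, and order the coordinates so that its diagonal is nonincreasing. Then $M_{jj}\le j^{-2\alpha/\beta}$.

If $\alpha>0$, split $[d]$ into the $J\le1+\log_2d$ nonempty blocks $S_t=[2^t,2^{t+1})\cap[d]$. If $\alpha=0$, use the single block $[d]$ and put $J=1$. In both cases $J\le C\ell$, and $M_{jj}\le|S_t|^{-2\alpha/\beta}$ for $j\in S_t$.

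Let $M_t$ be the principal block of $M$ on $S_t$, padded with zeros. The Cauchy–Schwarz inequality gives $M\preceq J\sum_tM_t$. By monotonicity and subadditivity, some $t$ satisfies
$$h:=\phi(M_t)\ge D/(2J^2).$$

Write $M_t=UU^\top$ with $U\in\mathbb R^{d\times d}$ and $U^\top\Sigma U$ diagonal. Shrink each column of $U$ whose diagonal entry exceeds one until that entry equals one. Now $U^\top\Sigma U\preceq I$ has trace $h$. The rows of $U$ still vanish outside $S_t$ and have norm at most $|S_t|^{-\alpha/\beta}$.

Let $m=\lfloor c_1h\rfloor$ for a small absolute constant $c_1\le1/8$. The hypothesis on $D$ ensures that $m\ge4\log d$. Let $\Gamma$ be a $d\times m$ standard Gaussian matrix, and set $V=U\Gamma/(2\sqrt m)$.

- The rows satisfy $|V_i|^2\sim|U_i|^2\chi_m^2/(4m)$, and $\Pr(\chi^2_m>4m)\le e^{-m/2}$. So $V$ is admissible with probability at least $1-de^{-m/2}\ge2/3$.
- For a unit vector $v$, the variable $v^\top\Gamma^\top U^\top\Sigma U\Gamma v$ is a weighted chi-square variable with weights at most one and mean $h$. By Bernstein's inequality, it is within $h/4$ of $h$ except with probability $2e^{-ch}$. A union bound over a $1/4$-net of size $9^m$ gives $\Gamma^\top U^\top\Sigma U\Gamma\succeq(h/2)I_m$ with probability above $1/2$.

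Thus some admissible $V$ satisfies $V^\top\Sigma V\succeq\frac h{8m}I_m\succeq I_m$. Lemma 3 gives
$$\log n^*(\epsilon_1)\ge m\log2-8\ge cD/\ell^2 .$$
Set $\epsilon_0=\epsilon_1/3$. Since $D/\ell^2\ge C\log d$ with $C$ large, inequality (3) transfers this bound to $K^*(\epsilon_0)$, with a smaller $c$. Both complexities are nonincreasing in $\epsilon$, which completes the proof. ∎

## D Proof of Theorem 4 and Proposition 5

Except in part 2, inequality (3) lets us prove upper bounds only for $K^*$ and lower bounds only for $n^*$. Every matrix $V$ below is admissible with $S=[d]$, because its rows have squared norm at most $d^{\kappa-1}$.

**Part 1.** Apply Lemma 2 with $w_j=\lambda_j^2\ge1/d$. Then all $\mu_j=1$, and the first inequality in (2) allows $\mathcal E=O(d^{\kappa-2\omega})$. The upper bound follows from $|\mathcal I|\le(d+1)^\Lambda$.

For the lower bound, split the coordinates into $m=\lfloor d^{\kappa-2\omega}/2\rfloor$ groups of size at least $d/(2m)$. Let the columns of $V$ be their indicator vectors multiplied by $d^{-\alpha/\beta}$. Since $\Sigma\succeq d^{-2\omega}I$, we have $V^\top\Sigma V\succeq I_m$, and Lemma 3 applies.

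**Part 2.** Let $f_r$ be the conditional expectation of $f$ given the first $r$ coordinates. It lies in the Hölder ball on $\mathbb R^r$. The Gaussian Poincaré inequality and (2) give
$$\|f-f_r\|^2\le\mathbb E\sum_{j>r}\lambda_j^2(\partial_jf)^2\le C\sum_{i\ge1}\lambda_{r+i}^2\,i^{\kappa-1}.$$
The right side does not depend on $d$ and tends to zero as $r\to\infty$. Fix $r\ge3$ for which it is at most $(\epsilon/6)^2$.

Theorem 1 in dimension $r$ now shows that $K^*(\epsilon/3)$ is bounded, using networks that read only the first $r$ coordinates. For such networks, Appendix B holds with $r$ in place of $d$. Hence $n^*(\epsilon)$ is bounded as well.

**Parts 3 and 4, upper bounds.** Take $W=I$ in Lemma 2. Then $\mu_j=\lambda_j^2$, and the first inequality in (2) allows $\Lambda\asymp d^\kappa$.

Under polynomial decay, every $t>0$ gives
$$\log|\mathcal I|\le t\Lambda-\sum_{j\ge1}\log\big(1-e^{-tj^{2\omega}}\big)\le t\Lambda+C_\omega t^{-1/(2\omega)},$$
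where the sum is bounded by the corresponding integral. Choosing $t=\Lambda^{-2\omega/(2\omega+1)}$ gives $\log|\mathcal I|\lesssim d^{\kappa/(2\omega+1)}$.

Under exponential decay, only $O(\log\Lambda)$ entries of $\nu$ can be nonzero, and each is at most $\Lambda$. So $\log|\mathcal I|\lesssim\log^2d$.

**Parts 3 and 4, lower bounds.** Let $V$ consist of the first $m$ columns of the flat matrix $Q$, multiplied by $\sqrt{d^\kappa/(2m)}$. Then
$$V^\top\Sigma V=\frac{d^\kappa}{2m}\operatorname{diag}(\lambda_1^2,\dots,\lambda_m^2).$$

Under polynomial decay, take $m=\lfloor(d^\kappa/2)^{1/(2\omega+1)}\rfloor$, so that $V^\top\Sigma V\succeq I_m$. Under exponential decay, take $m=\lfloor\kappa\log d/(4\theta)\rfloor$. For large $d$, every eigenvalue of $V^\top\Sigma V$ is then at least $d^{\kappa/3}$, so $\log\det(V^\top\Sigma V)\gtrsim\log^2d$. Lemma 3 gives both lower bounds.

In both cases $D\asymp m$, as used in Section 4. Indeed, Lemma 4 with $M=VV^\top$ gives $D\ge m$, while taking $R$ to be the top $m$ spectral components of $\Sigma$ gives $D\le m+\lambda_{m+1}^2d^\kappa$. This suffices under polynomial decay. Under exponential decay, use $3m$ components instead. ∎

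**Proposition 5.** The map that repeats each of the first $m$ coordinates $m$ times sends $P_1$ to $P_2$. It sends each cube into a cube of the same side, which proves the covering inequality.

For $P_1$, apply Lemma 2 with $W=I$, $\mu_j=d^{-\kappa}$ and $\mathcal E=Cd^\kappa$. This gives $|\mathcal I|\le(d+1)^{C/\epsilon^2}$, so both complexities are polynomial in $d$.

For $P_2$, let the columns of $V$ be the indicator vectors of the $m$ groups, multiplied by $d^{-\alpha/\beta}$. Then $V^\top\Sigma V=d^{\kappa-1}m^2d^{-\kappa}I_m=I_m$. Lemma 3 gives $n^*(\epsilon_1)\ge2^{\sqrt d}/1512$, and (3) gives the bound for $K^*$. ∎
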